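# On Reaching Optimal Generalizability by Hyperparameter Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study hyperparameter tuning by gradient descent on approximate leave-one-out cross validation (ALOOCV), as proposed by Beirami, Razaviyayn, Shahrampour and Tarokh. The objective is not convex, and it can have bad local minima even with one hyperparameter. We show that they disappear when enough hyperparameters are tuned. The setting is linear regression with independent sub-Gaussian features, dimension proportional to the sample size, and unknown laws for the coefficients and the noise. Both the training loss and the regularizer are expanded in a fixed dictionary of size $\mathrm{poly}(1/\epsilon)$. With probability tending to one, every approximately stationary point that improves on the best constant vector has risk within $\epsilon$ of the optimum over *all* smooth strongly convex losses and separable regularizers. Descent from a ridge fit reaches this risk in $\mathrm{poly}(1/\epsilon)$ iterations. If both laws are log-concave and the noise has a Gaussian component, the optimum is the Bayes risk.

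## 1 Introduction

A learner who uses regularized empirical risk minimization must choose a loss and a regularizer. When the dimension is comparable to the sample size, both choices affect the out-of-sample risk to first order, and the best ones depend on distributions that the learner does not know.

Beirami et al. [1] proposed a general recipe. They write the regularizer as a combination of basis functions, replace each leave-one-out fit by one Newton step, and run gradient descent on the coefficients. They bound the error of the Newton step in fixed dimension and show experimentally that the descent lowers the risk. This leaves open the question in their title: does the procedure find the *optimal* generalizability?

There is reason for doubt. The cross validation curve of ridge regression can already have several local minima [9], and tuning entire functions might be expected to make matters worse. We prove that, in the standard high-dimensional linear model, it removes the difficulty.

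**Contribution:** Our main result is a global optimality guarantee for this descent (Theorem 4). We construct a dictionary that depends only on a resolution parameter $K$. After $\mathrm{poly}(K)$ projected gradient steps, the risk is within $O(K^{-1/2})$ of the best risk of any smooth strongly convex pair of loss and regularizer, including pairs designed with knowledge of the data distribution. A grid search over the same hyperparameters would need exponentially many fits.

The central ingredient is a landscape theorem (Theorem 3). Below the risk of the best constant vector, the suboptimality of the limiting risk is bounded by its first-order stationarity gap, up to the resolution of the dictionary. This holds on the boundary of the hyperparameter set as well, which contains nearly interpolating fits. It fails for small families of regularizers (Section 5).

The second ingredient is that the approximate gradient of [1] converges uniformly to the gradient of the limiting risk in high dimensions (Theorem 2).

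The results are asymptotic in the sample size for each fixed $K$, and they require independent features. The polynomial exponents are large, and we have not optimized them.

**Related work:** The accuracy of the *value* of ALOOCV is now well understood, including in high dimensions and for nonsmooth penalties [2, 3, 4, 5]. Those results do not say where gradient descent on it ends. General analyses of hypergradient methods give convergence to stationary points [6, 7]. The closest global results that we know concern a single hyperparameter. Mousavi, Maleki and Baraniuk [8] prove quasi-convexity of the limiting LASSO risk, and Stephenson et al. [9] give conditions for quasi-convexity of leave-one-out ridge regression.

The scalar equations for the limiting risk are due to Thrampoulidis, Abbasi and Hassibi [10], who also raise the question of the optimal loss and regularizer. Bellec and Koriyama [11] study their solvability. We rederive them for non-Gaussian features by the leave-one-out method of El Karoui [12], since we need its intermediate estimates.

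Optimal functions for *known* distributions are studied in [13, 14, 15]. Feng et al. [16] learn the optimal convex loss in fixed dimension through an isotonic projection of the score, which we also use. Message passing algorithms built for independent features can learn distributional parameters too [17]. Our subject is what generic cross validation descent achieves. The paths in our landscape proof are proximal averages [18].

## 2 Problem Setup

**Assumption 1.** We observe $y_i=x_i^\top\theta^*+\varepsilon_i$ for $i\in[n]$, with $x_i\in\mathbb R^p$ and $p/n\to\gamma\in(0,\infty)$. The features, $\theta^*$ and the noise are independent, and:

- (a) The entries of the vectors $\sqrt n\,x_i$ are i.i.d. from a fixed sub-Gaussian law with mean $0$ and variance $1$.
- (b) The entries of $\theta^*$ are i.i.d. copies of $B$, and the $\varepsilon_i$ are i.i.d. copies of $W$. Both have all moments.
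- (c) $\operatorname{Var}B>0$, $EW=0$, and $W$ has finite Fisher information $I(W)$.

The out-of-sample squared error of a vector $\theta$ is
$$\mathcal L(\theta)=EW^2+\|\theta-\theta^*\|^2/n .$$

**Definition 1 (admissible functions/estimator).** A function $f:\mathbb R\to\mathbb R$ is *admissible* if it is smooth, $\inf f''>0$, and each derivative of order at least two is bounded. For admissible $\ell$ and $r$, let $\hat\theta$ minimize
$$F(\theta)=\sum_{i\in[n]}\ell(y_i-x_i^\top\theta)+\sum_{j\in[p]}r(\theta_j).$$
Let $F^{(i)}$ be $F$ with sample $i$ omitted, and let $\hat\theta^{(i)}$ be its minimizer.

**Definition 2 (dictionary/hyperparameter set).** Fix an integer $K\ge4$ and a smooth probability density $\chi$ supported in $[-1,1]$. Put $N=K^{12}$. The points $k/N$, for integers $|k|\le N^2$, cut $\mathbb R$ into intervals $I_1,\dots,I_{2N^2+2}$. Let $f_0(t)=t$. For $k\ge1$, define $f_k$ by
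$$f_k''=\mathbf 1_{I_k}*N\chi(N\,\cdot),\qquad f_k(0)=f_k'(0)=0.$$
Write $f_v=\sum_kv_kf_k$ and set
$$\mathcal V=\{v:\ 1\le v_k\le K\text{ for }k\ge1,\ \ f_v'(-K)\le0\le f_v'(K)\},$$
$$\Lambda=\{(v,\sigma v'):\ v,v'\in\mathcal V,\ K^{-8}\le\sigma\le K^8\}.$$
The hyperparameter $\lambda=(v,\sigma v')$ specifies $\ell_\lambda=f_v$ and $r_\lambda=\sigma f_{v'}$.

Both functions are admissible and linear in $\lambda$. The set $\Lambda$ is a convex polytope of dimension $M=4K^{24}+6$.

**Definition 3 (ALOOCV/approximate gradient).** Following [1], let
$$\tilde\theta^{(i)}=\hat\theta-[\nabla^2F^{(i)}(\hat\theta)]^{-1}\nabla F^{(i)}(\hat\theta).$$
Put $\mathrm{CV}_i=(y_i-x_i^\top\hat\theta^{(i)})^2$ and $\mathrm{ACV}_i=(y_i-x_i^\top\tilde\theta^{(i)})^2$. Implicit differentiation gives $\nabla_\lambda\mathrm{CV}_i=\Gamma_i(\hat\theta^{(i)})$, where
$$\Gamma_i(\theta)=2(y_i-x_i^\top\theta)\,[\partial_\lambda\nabla F^{(i)}(\theta)]^\top[\nabla^2F^{(i)}(\theta)]^{-1}x_i. \tag{1}$$
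The approximate gradient is $g^{(i)}_\lambda=\Gamma_i(\tilde\theta^{(i)})$. The averages over $i$ are denoted by $\overline{\mathrm{CV}}_\lambda$, $\overline{\mathrm{ACV}}_\lambda$ and $\bar g_\lambda$.

**Definition 4 (stationarity gap).** For $\lambda\in\Lambda$ and $g\in\mathbb R^M$, let
$$\operatorname{gap}(\lambda,g)=\max_{\lambda'\in\Lambda}g^\top(\lambda-\lambda').$$

Positive constants $C,c$ may change from line to line. They depend only on $\gamma$, the laws in Assumption 1, and a margin $\delta$ introduced below. We write $\mathrm{poly}(K)$ for $C$ times an absolute power of $K$.

## 3 ALOOCV and Its Gradient in High Dimensions

Let $Z\sim\mathcal N(0,1)$ be independent of $B$ and $W$, and let $\operatorname{prox}_f=(\mathrm{id}+f')^{-1}$. For positive numbers $\alpha,\tau,\nu,\kappa$, define
$$\begin{aligned}Y&=B+\tau Z,&\eta&=\operatorname{prox}_{r/\nu},&a&=(\eta(Y)-B)/\tau,&\rho&=\alpha^2/\tau^2,\\ U&=W+\alpha Z,&\pi&=\operatorname{prox}_{\kappa\ell},&b&=(U-\pi(U))/\alpha,&d&=\kappa\nu.\end{aligned}$$
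In this notation the system of [10] reads
$$\gamma E a^2=\rho,\qquad\gamma E[Za]=d,\qquad Eb^2=d^2/\rho,\qquad E[Zb]=d. \tag{2}$$
Inside expectations, $\eta'$ and $\pi'$ stand for $\eta'(Y)$ and $\pi'(U)$. By Stein's identity, $d=\gamma E\eta'=1-E\pi'$.

**Lemma 1.** *For every admissible pair, (2) has a unique positive solution, and $\mathcal L(\hat\theta)\to R(\ell,r):=EW^2+\alpha^2$ in probability.*

Write $R(\lambda)=R(\ell_\lambda,r_\lambda)$.

**Theorem 2.** *Fix $K$. The function $R$ is continuously differentiable on $\Lambda$. Its gradient is bounded by $\mathrm{poly}(K)$ and is $\mathrm{poly}(K)$-Lipschitz. In probability,*
$$\sup_{\lambda\in\Lambda}\Big\{|\mathcal L(\hat\theta_\lambda)-R(\lambda)|+|\overline{\mathrm{ACV}}_\lambda-R(\lambda)|+\|\bar g_\lambda-\nabla R(\lambda)\|\Big\}\to0 .$$

The proofs of all numbered results are in the appendix. The gradient statement needs more than the accuracy of the Newton step. That step has error of order $n^{-1/2}$, while the mixed derivative in (1) has norm of order $\sqrt n$.

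## 4 Tuning the Loss and the Regularizer

We compare with two benchmarks:
$$R^*=\inf_{\ell,\,r\text{ admissible}}R(\ell,r),\qquad R_0=EW^2+\gamma\operatorname{Var}B.$$
The first is the optimal generalizability, with no restriction to the dictionary. The second is the limiting risk of the constant vector $(EB,\dots,EB)$.

**Theorem 3 (no spurious stationary points).** *Let $\delta>0$. There is $C$ such that, for every $K\ge C$ and every $\lambda\in\Lambda$ with $R(\lambda)\le R_0-\delta$,*
$$R(\lambda)-R^*\le C\Big(K^{-1/2}+K^{10}\operatorname{gap}(\lambda,\nabla R(\lambda))\Big).$$

The idea is as follows. The maps $\eta$ and $\pi$ are denoisers for $B$ and $W$, and their squared errors are convex in these maps. They cannot be improved separately, because (2) couples them and also determines their noise levels. We therefore compute the gradient of $R$ with multipliers for (2), and test it in the two directions leading to the best denoisers. The coupling terms of the two tests cancel, so at a stationary point both denoisers are nearly optimal for their noise levels. A monotonicity argument shows that this is possible only near the global optimum.

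**Algorithm 1** (projected approximate gradient descent)

> Choose $\lambda^0\in\Lambda$ and a step size $\mu$.
> **for** $t=0,1,2,\dots$ **do**
> &emsp;fit $\hat\theta_{\lambda^t}$ and compute $\bar g_{\lambda^t}$
> &emsp;set $\lambda^{t+1}=\operatorname{Proj}_\Lambda(\lambda^t-\mu\,\bar g_{\lambda^t})$
> **end for**

This is Algorithm 1 of [1], with a projection added and with the training loss included among the tuned quantities.

**Theorem 4 (global optimality).** *There are absolute constants $c_1,c_2$ with the following property. Let $\delta>0$ and fix $K\ge C$. With probability tending to one, both statements hold.*

*(a) Every $\lambda\in\Lambda$ with $\overline{\mathrm{ACV}}_\lambda\le R_0-\delta$ satisfies*
$$\mathcal L(\hat\theta_\lambda)\le R^*+C\big(K^{-1/2}+K^{10}\operatorname{gap}(\lambda,\bar g_\lambda)\big).$$

*(b) From every $\lambda^0\in\Lambda$ with $\overline{\mathrm{ACV}}_{\lambda^0}\le R_0-\delta$, Algorithm 1 with $\mu=K^{-c_1}$ satisfies*
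$$\mathcal L(\hat\theta_{\lambda^t})\le R^*+CK^{-1/2}\qquad\text{for all }t\ge K^{c_2}.$$

The starting point may depend on the data, and Section 5 shows that ridge regression supplies one. For each fixed $t\ge K^{c_2}$, the conclusion of (b) also holds if each step averages $g^{(i)}_\lambda$ over a random batch of indices whose size tends to infinity arbitrarily slowly.

**Corollary 5.** *Suppose also that $p/n=\gamma$, that $B$ and $W$ are log-concave, and that $W$ is the sum of a nondegenerate Gaussian and an independent variable. Then $R^*$ is the limit of the Bayes risk. Thus Algorithm 1 comes within $CK^{-1/2}$ of the best of all predictors, without knowing either law.*

## 5 Examples

For $\ell(t)=t^2/2$ we have $b=dU/\alpha$, and (2) gives
$$\tau^2=EW^2+\alpha^2,\qquad\nu=1-d. \tag{3}$$

**Ridge regression as a starting point:** Take this loss and $r(t)=\sigma(t-EB)^2/2$. The map $\eta$ has constant slope $s\in(0,1/\sigma]$, and
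$$\alpha^2=\gamma\,\frac{(1-s)^2\operatorname{Var}B+s^2EW^2}{1-\gamma s^2}.$$
For a large fixed $\sigma$ this is less than $\gamma\operatorname{Var}B$, and the pair lies in $\Lambda$ for large $K$. Minimizing ALOOCV over a fine two-dimensional grid of ridge centers and strengths therefore gives a valid $\lambda^0$, with $\delta$ independent of $K$.

**One hyperparameter can trap the descent:** Take the squared loss, $B\sim\mathcal N(0,3)$ and $W\sim\mathcal N(0,1)$. Let $v_0=0$, with $v_k=K$ on the negative intervals and $v_k=1$ on the positive ones. Tune only $\sigma\le1$ in $r=\sigma f_v$.

Up to $O(K^{-11})$, $r'(t)$ equals $\sigma t$ for $t>0$ and $K\sigma t$ for $t<0$. For small $\gamma$, (2) and (3) give $\tau,\nu=1+O(\gamma)$. By symmetry, uniformly in $\sigma$,
$$\frac{\alpha^2}{\gamma}=\frac{h(\sigma)+h(K\sigma)}2+O(\gamma+K^{-11}),\qquad h(\sigma)=\frac{3\sigma^2+1}{(1+\sigma)^2}.$$
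As $K\to\infty$, the main term tends to $2$ at both ends of $[K^{-1/2},1]$, and its minimum on that interval tends to $15/8$. At $\sigma=1/(3K)$ it tends to $7/8$. For small $\gamma$ and large $K$ there is thus a local minimum below $R_0$ whose excess risk is more than twice the best value. By Theorem 2, ALOOCV has such a minimum too.

**Tuning only the regularizer:** If $\ell(t)=t^2/2$ is held fixed, as in [1], Theorems 3 and 4 hold with $R^*$ replaced by $\inf_rR(\ell,r)$. See the end of the proof of Theorem 3.

**Nonsmooth competitors:** Let $\ell$ and $r$ be convex and $O(1+t^2)$, with $r$ strongly convex. Examples are the Huber, absolute and quantile losses with an elastic net penalty. Take Moreau envelopes, mollify, and add a small quadratic. This gives admissible functions within $\epsilon(1+t^2)$ of $\ell$ and $r$.

With probability tending to one, the two objectives differ by at most $O(\epsilon)(n+\|\theta\|^2)$ for all $\theta$. By strong convexity, their minimizers are within $O(\sqrt{\epsilon n})$ of each other. Hence none of these estimators has asymptotic risk below $R^*$.

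## Appendix

### Proof of Lemma 1

**Step 1: uniqueness.** As in [11], we work with random variables instead of the four scalars. Put $\omega=\nu\tau$, $w=\tau a$ and $u=\alpha b/\kappa$. Then
$$r'(B+w)+\nu w=\omega Z,\qquad(\ell')^{-1}(u)-W+\kappa u=\alpha Z, \tag{4}$$
and (2) becomes
$$\gamma Ew^2=\alpha^2,\qquad \gamma E[Zw]=\kappa\omega,\qquad Eu^2=\omega^2,\qquad E[Zu]=\nu\alpha.$$
Mark a second solution with bars. Subtract the two copies of (4), multiply by $\gamma(w-\bar w)$ and $u-\bar u$ respectively, take expectations and add:
$$\begin{aligned}0={}&\gamma E\big[(r'(B+w)-r'(B+\bar w))(w-\bar w)\big]+E\big[((\ell')^{-1}(u)-(\ell')^{-1}(\bar u))(u-\bar u)\big]\\&+(\nu+\bar\nu)(\alpha\bar\alpha-\gamma E[w\bar w])+(\kappa+\bar\kappa)(\omega\bar\omega-E[u\bar u]).\end{aligned}$$
Every term is nonnegative. So $w=\bar w$ and $u=\bar u$, and the scalars agree.

**Step 2: removing one index.** Let $X$ have rows $x_i^\top$. Put $\xi=(\mathbf w,\mathbf u)$, where $\mathbf w=\hat\theta-\theta^*$ and $\mathbf u_i=\ell'(y_i-x_i^\top\hat\theta)$. The optimality conditions are
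$$\Phi(\xi)+J\xi=0,\qquad J=\begin{pmatrix}0&-X^\top\\X&0\end{pmatrix}.$$
Here $\Phi$ acts coordinatewise, with $\Phi_j(t)=r'(\theta_j^*+t)$ for a feature $j$ and $\Phi_i(t)=(\ell')^{-1}(t)-\varepsilon_i$ for a sample $i$.

We have $1/P\le\Phi_k'\le P$ and $|\Phi_k''|\le P$. Here $P$ is a constant for a fixed pair, and $P=\mathrm{poly}(K)$ uniformly on $\Lambda$. Since $J$ is skew-symmetric, the system is strongly monotone. Therefore any vector is within $P$ times the norm of its residual from the solution. Also, all inverse Jacobians have norm at most $P$ and positive semidefinite symmetric part.

Write $V\prec b_n$ if $(E|V|^q)^{1/q}\le C_qPb_n$ for every $q$, uniformly in the indices. We allow $P$ to be replaced by another bound of the same kind, not depending on $q$. We also write $V=O_\prec(b_n)$.

Let $J_k$ be column $k$ of $J$. We use three standard consequences of sub-Gaussianity:

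- $\|J\|\prec1$.
- If $v$ is independent of $J_k$, the conditional $L^q$ norm of $J_k^\top v$ is at most $C_q\|v\|/\sqrt n$.
- If $T$ is independent of $J_k$ and $\|T\|\le P$, then $J_k^\top TJ_k$ is within $O_\prec(n^{-1/2})$ of its conditional mean.

Let $\xi^k$ solve the system with row and column $k$ deleted, padded with a zero. Let $T^k$ be the inverse Jacobian of that system at $\xi^k$. Both are independent of $(J_k,\Phi_k)$. For a sample $i$, the first block of $\xi^i$ is $\hat\theta^{(i)}-\theta^*$. The estimates below apply equally to the reduced systems.

Testing the zero vector gives $\|\xi\|,\|\xi^k\|\prec\sqrt n$, so $h_k:=J_k^\top\xi^k\prec1$. The vector $\xi^k$ violates only equation $k$, with residual $\Phi_k(0)-h_k$. Hence
$$\|\xi-\xi^k\|\prec1,\qquad\xi_k\prec1.$$
Put $\Delta^k=-\xi_kT^kJ_k$. Each of its entries is $\prec n^{-1/2}$. With coordinate $k$ held at $\xi_k$, the vector $\xi^k+\Delta^k$ solves the other equations up to a residual of norm at most $P(\sum_l(\Delta^k_l)^4)^{1/2}$. Thus
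$$\|(\xi-\xi^k-\Delta^k)_{-k}\|\prec n^{-1/2},\qquad\xi_l-\xi_l^k\prec n^{-1/2}\quad(l\ne k). \tag{5}$$

**Step 3: the limit.** Let $T=(\operatorname{diag}\Phi'(\xi)+J)^{-1}$, and define
$$\alpha_n=\frac{\|\mathbf w\|}{\sqrt n},\quad\omega_n=\frac{\|\mathbf u\|}{\sqrt n},\quad\kappa_n=\frac1n\sum_{\text{features }j}T_{jj},\quad\nu_n=\frac1n\sum_{\text{samples }i}T_{ii}.$$
Let $\beta_k=\nu_n$ for a feature and $\beta_k=\kappa_n$ for a sample.

Let $\tilde T^k$ be the inverse of the matrix obtained by deleting row and column $k$ from $T^{-1}$. After padding, it differs from $T$ by a matrix of rank one and bounded norm. By (5), $\|\tilde T^k-T^k\|\prec n^{-1/4}$, where we bound the maximum norm by the $\ell_4$ norm. Hence $J_k^\top T^kJ_k$ and $J_k^\top\tilde T^kJ_k$ both equal $\beta_k+O_\prec(n^{-1/4})$.

Equation $k$ reads $\Phi_k(\xi_k)=J_k^\top\xi$. With (5) and the Schur complement formula, we obtain
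$$\Phi_k(\xi_k)+\beta_k\xi_k=h_k+O_\prec(n^{-1/4}),\qquad T_{kk}=\frac1{\Phi_k'(\xi_k)+\beta_k}+O_\prec(n^{-1/4}). \tag{6}$$

For distinct features $j,j'$, let $\xi^{jj'}$ be the solution with both removed. Replacing $\xi^j$ by $\xi^{jj'}$ in $h_j$, or $\xi$ by $\xi^{jj'}$ in $\omega_n$, costs $O_\prec(n^{-1/2})$. Given $\xi^{jj'}$, the pairs $(\theta_j^*,J_j^\top\xi^{jj'})$ and $(\theta_{j'}^*,J_{j'}^\top\xi^{jj'})$ are independent. By the $L^1$ Berry–Esseen bound, each linear form is within Wasserstein distance $C\|\xi^{jj'}\|_\infty/\sqrt n\prec n^{-1/4}$ of the Gaussian with the same variance.

A second moment computation now gives, for every bounded Lipschitz $\varphi$,
$$\frac1p\sum_j\varphi(\theta_j^*,h_j)-E_{B,Z}\,\varphi(B,\omega_nZ)\to0\quad\text{in probability.}$$
The fourth moments are tight. So the 2-Wasserstein distance between the empirical law of $(\theta_j^*,h_j)$ and the law of $(B,\omega_nZ)$ tends to zero in probability. The same holds for $(\varepsilon_i,h_i)$ and $(W,\alpha_nZ)$.

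The solutions of (4) are Lipschitz in $(B,\omega Z)$ and $(W,\alpha Z)$, uniformly in $\nu,\kappa\ge0$. By (6), every weak limit point of the tight sequence $(\alpha_n,\omega_n,\kappa_n,\nu_n)$ is therefore supported on solutions of
$$\alpha^2=\gamma Ew^2,\quad\omega^2=Eu^2,\quad\kappa=\gamma E\frac1{r''(B+w)+\nu},\quad\nu=E\frac1{((\ell')^{-1})'(u)+\kappa}.$$
These equations force $\kappa,\nu>0$. If $\alpha=0$, then $r'(B)=\omega Z$. If $\omega=0$, then $W+\alpha Z$ is constant. Both are impossible, so by Stein's identity we have a positive solution of (2).

This proves existence, and Step 1 gives convergence in probability. In particular, $\mathcal L(\hat\theta)$ and $\overline{\mathrm{CV}}=\frac1n\sum_i(\varepsilon_i+h_i)^2$ both tend to $EW^2+\alpha^2$. ∎

### Proof of Theorem 2

We keep the notation above. All $\prec$ bounds are uniform in $\lambda$.

**Step 1: derivatives in $\lambda$.** A dot denotes a partial derivative in one coordinate of $\lambda$. The first and second derivatives of $\Phi_k(t)$ in $(t,\lambda)$ are at most $\mathrm{poly}(K)(1+|t|+|\theta_k^*|)^2$, with $\theta^*_k$ omitted for samples. Hence $\dot\xi=-T\dot\Phi(\xi)$ satisfies $\|\dot\xi\|\prec\sqrt n$, and so does $\dot\xi^k$.

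Insert $\dot\xi^k$ into the linear system for $\dot\xi$. The residual in coordinate $k$ is $\dot\Phi_k(\xi_k)-J_k^\top\dot\xi^k\prec1$. In a coordinate $l\ne k$ it is
$$\big(\Phi_l'(\xi_l)-\Phi_l'(\xi_l^k)\big)\dot\xi_l^k+\dot\Phi_l(\xi_l)-\dot\Phi_l(\xi_l^k).$$
Since $T^k$ and $\dot\xi^k$ are independent of $J_k$, the conditional Minkowski inequality gives $\sum_l(\Delta_l^k\dot\xi_l^k)^2\prec1$. With (5), the whole residual has norm $\prec1$. Thus $\dot\xi_k\prec1$ for every $k$.

Differentiating again, each second derivative of $\xi$ is $T$ times a vector with entries $\prec1$. Its norm is therefore $\prec\sqrt n$. Apply this to $\xi^i$, which is independent of $J_i$. It follows that $h_i$, and hence $\mathrm{CV}_i$, has all derivatives of order at most two $\prec1$.

Take $q>M$. The norms of $\overline{\mathrm{CV}}$ in the Sobolev space $W^{2,q}(\Lambda)$ are tight, and this space embeds compactly in $C^1(\Lambda)$. The pointwise convergence from Lemma 1 therefore improves to $\overline{\mathrm{CV}}\to R$ in $C^1(\Lambda)$, in probability. Fatou's lemma gives the two $\mathrm{poly}(K)$ bounds on $\nabla R$. The same argument in $W^{1,q}$ gives uniform convergence of $\mathcal L(\hat\theta_\lambda)$, whose gradient is $\prec1$.

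**Step 2: the Newton approximation.** Let $X_{-i}$ be $X$ without row $i$, and let $v=\hat\theta^{(i)}-\hat\theta$. By (5), the entries of $v$ are $\prec n^{-1/2}$. So are those of $X_{-i}v$, since $x_l^\top v=\Phi_l(\xi_l)-\Phi_l(\xi_l^i)$. The Taylor remainder of $\nabla F^{(i)}$ between $\hat\theta$ and $\hat\theta^{(i)}$ has norm at most $P(\|v\|_4^2+\|X\|\,\|X_{-i}v\|_4^2)$. Hence
$$\|\tilde\theta^{(i)}-\hat\theta^{(i)}\|\prec n^{-1/2}.$$

Let $H$ and $\tilde H$ be the Hessians of $F^{(i)}$ at $\hat\theta^{(i)}$ and $\tilde\theta^{(i)}$, and let $e=H^{-1}x_i$. By independence, the entries of $e$ and $X_{-i}e$ are $\prec n^{-1/2}$. Therefore
$$\|(\tilde H-H)e\|\le P\|\tilde\theta^{(i)}-\hat\theta^{(i)}\|\big(\|e\|_\infty+\|X\|^2\|X_{-i}e\|_\infty\big)\prec n^{-3/4}.$$
It follows that $\|\tilde H^{-1}x_i-H^{-1}x_i\|\prec n^{-3/4}$.

The mixed derivative in (1) has norm $\prec\sqrt n$ and changes by $\prec n^{-1/2}$ between the two points. At $\hat\theta^{(i)}$, its product with $e$ is $\prec1$ by independence. The residual $y_i-x_i^\top\theta$ is $\prec1$ and changes by $\prec n^{-1/2}$. Consequently,
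$$\|g_\lambda^{(i)}-\nabla_\lambda\mathrm{CV}_i\|\prec n^{-1/4},\qquad\mathrm{ACV}_i-\mathrm{CV}_i\prec n^{-1/2}.$$

By strong convexity, these differences have Lipschitz constants on $\Lambda$ bounded by a polynomial in $n$, $\|X\|$ and $\|y\|$. Take a net of size polynomial in $n$ and apply Markov's inequality with a high moment. Both differences then tend to zero uniformly in $i$ and $\lambda$. ∎

### Two lemmas for Theorem 3

Let $\mathcal D$ be the set of nondecreasing 1-Lipschitz maps of $\mathbb R$. It contains every proximal map. For $V\in\{B,W\}$, $t>0$ and $f\in\mathcal D$, put
$$V_t=V+tZ,\qquad e_f=\frac{f(V_t)-V}t,\qquad m_V(t)=\inf_{f\in\mathcal D}Ee_f^2 .$$

**Lemma 6.** *In (iii) and (iv), $t,t_1,t_2$ range over a compact subinterval of $(0,\infty)$, on which $c$ may depend.*

*(i) The infimum is attained. The error $e_0$ of the minimizer satisfies $E[e_0(Z-e_0)]=0$ and $E[e_0(Z-e_f)]\le0$ for all $f\in\mathcal D$.*

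*(ii) The function $t^2m_V(t)$ is positive, nondecreasing, and tends to $\operatorname{Var}V$ as $t\to\infty$.*

*(iii) For each $c'>0$ there is $c>0$ such that every measurable $\varphi:\mathbb R\to[0,1]$ with $E\varphi(V_t)\ge c'$ satisfies*
$$E[\varphi(V_t)\operatorname{Var}(V\mid V_t)]\ge c,\qquad\operatorname{Cov}\Big(\int_0^{V_t}\varphi,\ V\Big)\ge c.$$

*(iv) For $t_1<t_2$ we have $m_V(t_1)-m_V(t_2)\ge c(t_2-t_1)$.*

*Proof.* (i) The variable $Z-e_f=(V_t-f(V_t))/t$ lies in the closed convex cone of square-integrable nondecreasing functions of $V_t$. The projection of $Z$ onto this cone is $\psi_0(V_t)/t$, where $\psi_0$ is the isotonic regression of $\psi(y)=y-E[V\mid V_t=y]$.

In the quantile scale, $\psi_0$ is the derivative of the greatest convex minorant of the integral of $\psi$; see, for example, [16]. So $\psi_0$ is continuous, equals $\psi$ on a closed set, and is locally constant elsewhere. The posterior mean is nondecreasing, so $\psi(y')-\psi(y)\le y'-y$ for $y<y'$. The function $\psi_0$ inherits this bound. Hence $\mathrm{id}-\psi_0\in\mathcal D$, and the claims are the optimality conditions for projection onto a cone.

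(ii) For $t'<t$, convolve $f$ with a Gaussian of variance $t^2-t'^2$ and apply Jensen's inequality. Moreover, $t^2m_V(t)$ lies between $E\operatorname{Var}(V\mid V_t)$ and $\operatorname{Var}V$.

(iii) The variables $V_t$ are tight and have bounded densities. So $\int_{-L}^L\varphi\ge c$ for some fixed $L$. Both quantities are integrals of $\varphi(y)$ against a positive continuous function of $(t,y)$. For the first, this function is the density of $V_t$ times $\operatorname{Var}(V\mid V_t=y)$. For the second it is $\operatorname{Cov}(\mathbf 1\{V_t>y\},V)$.

(iv) We scale the penalty with the noise level, as is done for soft thresholding in [19]. Choose an almost optimal map at $t_1$ that is smooth and has slope bounded away from zero. Write it as $\operatorname{prox}_{t_1g}$. Let $f_t=\operatorname{prox}_{tg}$, with error $e_t$ at noise level $t$. Differentiating the identity $e_t+g'(V+te_t)=Z$ gives
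$$\frac{d}{dt}Ee_t^2=-\frac2tE\big[(1-f_t'(V_t))e_t^2\big]\le-\frac2{t^3}E\big[(1-f_t'(V_t))\operatorname{Var}(V\mid V_t)\big].$$
For $t\ge t_1$ we thus have $Ef_t'(V_t)=E[Ze_t]\le(Ee_{t_1}^2)^{1/2}$. This is bounded away from $1$, because affine maps give $m_V(t_1)\le\operatorname{Var}V/(\operatorname{Var}V+t_1^2)$. By (iii), the derivative is at most $-c$. Integrate, and let $Ee_{t_1}^2\downarrow m_V(t_1)$. ∎

**Lemma 7.** *Fix $\lambda\in\Lambda$ and the solution of (2). There is a unit vector $(s,q,k,z)$ with $z>0$ such that the variables*
$$A=sa+q(Z-a),\qquad S=kb-zZ$$
*and the number $D=qd+E[Sb]$ satisfy*
$$\gamma E[\eta'Aa]=zd,\qquad\gamma E[\eta'A(Z-a)]=D,\qquad E[\pi'Sb]=D. \tag{7}$$
*The number $Q=(s-q)\rho-zd-E[(1-\pi')SZ]$ is positive. The derivative of $R$ in a dictionary direction $(\dot\ell,\dot r)$ is $(2\alpha^2/Q)\,\Psi(\dot\ell,\dot r)$, where*
$$\Psi(\dot\ell,\dot r)=\frac\kappa\alpha E\big[S\pi'\,\dot\ell'(\pi(U))\big]-\frac\gamma{\nu\tau}E\big[A\eta'\,\dot r'(\eta(Y))\big].$$
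*In particular, $\Psi(\ell,0)=D$ and $\Psi(0,r)=-D$.*

*Proof.* Let hats denote logarithmic derivatives of the four scalars. The derivatives of $\tau a$ and $\alpha b$ are $\tau e_1$ and $\alpha e_2$, where
$$e_1=\eta'\Big(Z\hat\tau+(Z-a)\hat\nu-\frac{\dot r'(\eta)}{\nu\tau}\Big),\qquad e_2=(1-\pi')Z\hat\alpha+\pi'\Big(b\hat\kappa+\frac{\kappa\dot\ell'(\pi)}\alpha\Big).$$
The linearization of (2) is
$$\gamma E[ae_1]=\rho\hat\alpha,\qquad\gamma E[Ze_1]=d(\hat\kappa+\hat\nu+\hat\tau),$$
$$E[be_2]=\frac{d^2}\rho(\hat\kappa+\hat\nu+\hat\tau),\qquad E[Ze_2]=d(\hat\kappa+\hat\nu+\hat\alpha).$$
For arbitrary $(s,q,k,z)$, add these equations with weights $s-q,\ q,\ k,\ -z$. Since $D=qd+kd^2/\rho-zd$, the result is
$$\Psi=Q\hat\alpha+\big(D+zd-\gamma E[\eta'AZ]\big)\hat\tau+\big(D-\gamma E[\eta'A(Z-a)]\big)\hat\nu+\big(D-E[\pi'Sb]\big)\hat\kappa .$$
The last three coefficients vanish exactly when (7) holds. These are three homogeneous linear equations in four unknowns, so they have a unit solution.

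For any nonzero solution of (7), we have $E[(1-\pi')Sb]=-qd$ and
$$\gamma E[\eta'A^2]=szd+qD,\qquad E[(1-\pi')S^2]=-kqd-zE[(1-\pi')SZ]. \tag{8}$$
Substituting these identities and $kd=\rho(z-q+D/d)$ gives
$$zQ=\Big(\frac{\rho\gamma}dE[\eta'A^2]-z^2d\Big)+\Big(E[(1-\pi')S^2]-\rho q^2\Big).$$
By Cauchy–Schwarz,
$$(zd)^2\le\rho\gamma E[\eta'^2A^2],\qquad (qd)^2\le\frac{d^2}\rho E[(1-\pi')^2S^2].$$
Hence
$$zQ\ge\frac{\rho\gamma}dE[\eta'(1-\eta')A^2]+E[\pi'(1-\pi')S^2].$$
The right side is positive. Indeed, $0<\eta',\pi'<1$. Also, $Z-a$ and $b$ are nonzero functions of $Y$ and $U$ respectively, while $Z$ is a function of neither. So $A=S=0$ would force $(s,q,k,z)=0$.

Thus $Q\neq0$ for every nonzero solution of (7), which means that the Jacobian of (2) has trivial left kernel. The implicit function theorem therefore justifies the differentiation. Choose the sign so that $z>0$. Then $Q>0$, and the derivative of $R$ is $2\alpha^2\hat\alpha=2\alpha^2\Psi/Q$. ∎

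### Proof of Theorem 3

Put $\vartheta=K^{-1/2}+K^{10}\operatorname{gap}(\lambda,\nabla R(\lambda))$. Since $R(\lambda)\le R_0$, we may assume that $\vartheta$ is below a small constant.

**Step 1: two constraints.** Let $a_0$ be the optimal error in Lemma 6(i) for $(B,\tau)$. Let $b_0$ be $Z$ minus the optimal error for $(W,\alpha)$, and put $\rho_0=1-m_W(\alpha)$. By Lemma 6(i) and Cauchy–Schwarz,
$$E[a_0(Z-a)]\le0,\qquad Eb_0^2=E[Zb_0]=\rho_0,\qquad d\le E[bb_0]\le d\sqrt{\rho_0/\rho}. \tag{9}$$
Therefore the solution of (2), for any admissible pair, satisfies
$$\gamma m_B(\tau)\le\alpha^2/\tau^2\le1-m_W(\alpha). \tag{10}$$
Call any positive pair $(\alpha,\tau)$ satisfying (10) *feasible*. Denote the two slacks by
$$G_B=\rho-\gamma m_B(\tau),\qquad G_W=\rho_0-\rho.$$
We have $\rho_0\le E(E[Z\mid U])^2=\alpha^2I(U)\le\alpha^2I(W)$. So every feasible pair has $\tau^2\ge1/I(W)$. Then (10) and Lemma 6(ii) give $\alpha\ge c$.

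**Step 2: bounds at $\lambda$.** We have $\gamma\tau^2m_B(\tau)\le\alpha^2\le\gamma\operatorname{Var}B-\delta$, so Lemma 6(ii) gives $\tau\le C$.

The standard deviation of $\eta(Y)$ is at least $\sqrt{\operatorname{Var}B}-\alpha/\sqrt\gamma\ge c$. On the other hand,
$$|\eta(Y)-\eta(0)|\le\int_{-L}^L\eta'+(|Y|-L)_+.$$
Taking $L$ to be a large constant gives $\int_{-L}^L\eta'\ge c$, and hence $E\eta'\ge c$. In summary,
$$c\le\alpha,\tau,\rho,d\le C,\qquad|\eta(0)|,\ |\pi(0)|,\ Q\le C. \tag{11}$$
The bounds at zero follow from $Ea^2,Eb^2\le C$ and the Lipschitz property. They hold for the two optimal maps as well.

Let $\mathcal F$ be the set of functions with Lipschitz derivative such that $1\le f''\le K$ almost everywhere and the minimizer lies in $[-K,K]$. Write $\lambda=(v,\sigma v')$, so that $\ell\in\mathcal F$ and $r\in\sigma\mathcal F$. From $\eta'\le\nu/(\nu+\sigma)$ and $1-\pi'\le\kappa K$ we obtain
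$$\nu\le K,\qquad K^{-9}\le\sigma/\nu\le C,\qquad c/K\le\kappa\le\gamma K^8. \tag{12}$$

**Step 3: stationarity in the denoisers.** Let $\eta_1,\pi_1\in\mathcal D$ satisfy $|\eta_1(0)|,|\pi_1(0)|\le C$. Put $a_1=(\eta_1(Y)-B)/\tau$ and $b_1=(U-\pi_1(U))/\alpha$. We claim that
$$|D|\le C\vartheta,\qquad\gamma E[A(a_1-a)]\ge-C\vartheta,\qquad E[S(b_1-b)]\ge-C\vartheta. \tag{13}$$

*(a) The dictionary is dense.* Given $f\in\mathcal F$, let $\bar v_k$ be the average of $f''$ over $I_k$, with $\bar v_k=1$ on the two unbounded intervals. Choose $\bar v_0$ so that $f_{\bar v}$ has the same minimizer as $f$. Then $\bar v\in\mathcal V$.

Up to an additive constant, $f_{\bar v}'$ is the mollified piecewise linear interpolant of $f'$. Interpolation costs at most $K/N$ on $[-N,N]$ and $Kt^2/N$ outside. Mollification costs $K/N$, and the additive constant is at most $2K/N$. Thus
$$|f_{\bar v}'(t)-f'(t)|\le4K^{-11}(1+t^2).$$
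Since $\kappa\pi'\le1$ and $\sigma/\nu\le C$, Lemma 7 and (11) give, for every $f\in\mathcal F$,
$$\Psi(f-\ell,0)\ge-\zeta,\qquad\Psi(0,\sigma f-r)\ge-\zeta,\qquad\text{where }\zeta:=CK^{-10}\vartheta. \tag{14}$$

*(b) $D$ is small.* By (12), $\sigma\le CK$, so doubling $r$ stays in $\Lambda$. Hence $D\le\zeta$. If $\sigma\ge2K^{-8}$, halving $r$ also stays in $\Lambda$, and $D\ge-2\zeta$.

If $\sigma<2K^{-8}$, there are two cases.

- If $\kappa\ge K^4$, then $\pi'\le K^{-4}$. The third identity in (7) gives $|D|\le CK^{-4}$.
- If $\kappa<K^4$, then $\sigma/\nu=\sigma\kappa/d\le CK^{-4}$. So $\tau|Z-a|=|r'(\eta(Y))|/\nu\le CK^{-3}(|\eta(Y)|+K)$. The second identity in (7) gives $|D|\le CK^{-2}$.

In all cases,
$$D\le\zeta,\qquad K|D|\le C\vartheta. \tag{15}$$

*(c) Proximal averages.* A map is the proximal map of a member of $\sigma_1\mathcal F$ exactly when its slope lies in $[(1+K\sigma_1)^{-1},(1+\sigma_1)^{-1}]$ and its fixed point lies in $[-K,K]$.

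Replace $\eta_1$ by $(1-2K^{-1/2})\eta_1+K^{-1/2}\,\mathrm{id}$, and likewise $\pi_1$. This changes the expectations in (13) by $O(K^{-1/2})$. The new slopes lie in $[K^{-1/2},1-K^{-1/2}]$, and the new fixed points have modulus at most $C\sqrt K\le K$. So each target is now the proximal map of a member of $\sigma_1\mathcal F$, for some $\sigma_1>0$.

Average two such maps, of scales $\sigma_0$ and $\sigma_1$, with weights $1-t$ and $t$. The result is again such a map, with scale $\sigma_t$ given by
$$\frac1{1+\sigma_t}=\frac{1-t}{1+\sigma_0}+\frac t{1+\sigma_1}.$$
The lower bound on its slope holds because $(1+K\sigma)^{-1}$ is a convex function of $(1+\sigma)^{-1}$. Letting $\sigma_1$ range over $(0,\infty)$ shows that
$$\frac{1-t}{1+t\sigma_0}\le\frac{\sigma_t}{\sigma_0}\le\frac{1+t/\sigma_0}{1-t}. \tag{16}$$

Fix $t=K^{-10}$. Define $r_t$ by $\operatorname{prox}_{r_t/\nu}=\eta_t:=\eta+t(\eta_1-\eta)$. Here $\sigma_0=\sigma/\nu$, and $(\sigma_0/\sigma_t)r_t\in\sigma\mathcal F$. By (14),
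$$\Psi(0,r_t-r)\ge(1-\sigma_t/\sigma_0)D-(\sigma_t/\sigma_0)\zeta.$$
By (12) and (16), $1-Ct\le\sigma_t/\sigma_0\le2$ in this case.

Similarly, define $\ell_t$ by $\operatorname{prox}_{\kappa\ell_t}=\pi+t(\pi_1-\pi)$. Now $\sigma_0=\kappa$, and
$$\Psi(\ell_t-\ell,0)\ge(\sigma_t/\sigma_0-1)D-(\sigma_t/\sigma_0)\zeta,\qquad0<\sigma_t/\sigma_0\le1+CKt.$$
In both inequalities, use $D\le\zeta$ when the coefficient of $D$ is negative. Use $K|D|\le C\vartheta$ when it is positive. This yields
$$\Psi(0,r_t-r)\ge-Ct\vartheta,\qquad\Psi(\ell_t-\ell,0)\ge-Ct\vartheta. \tag{17}$$

*(d) Linearization.* Let $\bar A(y)$ be $E[A\mid Y=y]$ times the density of $Y$. With $\phi_\tau$ the $\mathcal N(0,\tau^2)$ density,
$$\bar A(y)=\tau^{-1}E_B\big[\{s(\eta(y)-B)+q(y-\eta(y))\}\,\phi_\tau(y-B)\big].$$
Since $B$ has all moments, (11) gives $|\bar A(y)|+|\bar A'(y)|\le C(1+|y|)^{-5}$.

We have $(r_t'-r')/\nu=\eta_t^{-1}-\eta^{-1}$. The substitution $\theta=\eta(y)$ and Fubini's theorem give
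$$\Psi(0,r_t-r)=\frac\gamma\tau\int\bar A(\eta^{-1}\theta)\,(\eta^{-1}\theta-\eta_t^{-1}\theta)\,d\theta=\frac\gamma\tau\int\!\!\int_{\eta(y)}^{\eta_t(y)}\bar A(\eta^{-1}\theta)\,d\theta\,dy .$$
By (12), both $\eta^{-1}$ and $\pi^{-1}$ are $CK^9$-Lipschitz. In the inner integral, therefore,
$$|\eta^{-1}\theta-y|\le CtK^9(1+|y|)=C(1+|y|)/K.$$
Replacing $\bar A(\eta^{-1}\theta)$ by $\bar A(y)$ gives
$$\Psi(0,r_t-r)=t\gamma E[A(a_1-a)]+O(t/K).$$
The same computation gives $\Psi(\ell_t-\ell,0)=tE[S(b_1-b)]+O(t/K)$. Together with (15) and (17), this proves (13).

**Step 4: $s$ and $z$ are bounded below.** The definition of $D$ gives
$$E[Sb]=-qd+O(\vartheta),\qquad k=(\rho/d)(z-q)+O(\vartheta). \tag{18}$$
Take $\pi_1=\mathrm{id}$ in (13), so that $b_1=0$. This shows that $q\ge-C\vartheta$. We may thus treat $q$ as nonnegative, at a cost of $O(\vartheta)$ in each inequality below.

Take $\eta_1\equiv EB$. Since $\mathrm{id}-\eta$ is nondecreasing,
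$$\gamma E[(Z-a)(a_1-a)]=\rho-d-\frac{\gamma}{\tau^2}\operatorname{Cov}(Y-\eta(Y),B)\le\rho-d.$$
So (13) gives
$$q(d-\rho)\le C(|s|+\vartheta).$$

Next take $\pi_1\equiv0$. Then $E[b(b_1-b)]=d+E[bW]/\alpha-d^2/\rho$. By (13) and (18),
$$q(\rho-d)+\frac{q\rho}{d\alpha}E[bW]\le C(z+\vartheta).$$
Lemma 6(iii), with $\varphi=1-\pi'$, gives $E[bW]\ge c$. Adding the last two displays yields $|q|\le C(|s|+z+\vartheta)$. By (18), $|k|$ obeys the same bound. The vector $(s,q,k,z)$ has unit norm, so $s^2+z^2\ge c$.

We bound $\gamma E[\eta'A^2]$ from below in two ways. By (7) and Cauchy–Schwarz, it is at least $z^2d^2/\rho$. Conditioning on $Y$ shows that it is at least $s^2\gamma E[\eta'\operatorname{Var}(B\mid Y)]/\tau^2$, which is at least $cs^2$ by Lemma 6(iii). Thus (8) gives $szd+qD\ge c$. Since $\vartheta$ is small, $sz\ge c$. As $0<z\le1$ and $|s|\le1$, we conclude that $s,z\ge c$.

**Step 5: both slacks are small.** Use the optimal maps in (13). We have $\gamma E[a(a-a_0)]\ge G_B/2$. By (9), we also have $\gamma E[(Z-a)(a-a_0)]\ge d-\rho$. Therefore
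$$\tfrac12sG_B+q(d-\rho)\le C\vartheta.$$
For the loss, (9) and (18) give
$$E[S(b_0-b)]=kE[bb_0]-z\rho_0+qd+O(\vartheta)\le-z(\rho_0-\sqrt{\rho\rho_0})-q(\rho-d)+C\vartheta.$$
Since $\rho_0-\sqrt{\rho\rho_0}\ge G_W/2$, it follows that
$$\tfrac12zG_W+q(\rho-d)\le C\vartheta.$$
When the two inequalities are added, the terms in $q$ cancel. By Step 4, $G_B+G_W\le C\vartheta$.

**Step 6: small slacks imply global optimality.** Let $(\alpha_1,\tau_1)$ be any feasible pair with $\alpha_1<\alpha$.

If $\tau_1\ge\tau$, Lemma 6(ii) gives
$$\alpha_1^2\ge\gamma\tau_1^2m_B(\tau_1)\ge\gamma\tau^2m_B(\tau)=\alpha^2-\tau^2G_B.$$
If $\tau_1<\tau$, Lemma 6(iv) for $B$ gives
$$1-m_W(\alpha_1)\ge\gamma m_B(\tau_1)\ge\gamma m_B(\tau)=1-m_W(\alpha)-G_B-G_W.$$
Since $c\le\alpha_1<\alpha\le C$, Lemma 6(iv) for $W$ then gives $\alpha-\alpha_1\le C(G_B+G_W)$.

In both cases, and trivially if $\alpha_1\ge\alpha$,
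$$R(\lambda)\le EW^2+\alpha_1^2+C\vartheta\qquad\text{for every feasible }(\alpha_1,\tau_1). \tag{19}$$
By Step 1, every admissible pair yields a feasible pair. Taking the infimum proves the theorem.

If the loss is held at $t^2/2$, replace $m_W(\alpha)$ by $EW^2/(EW^2+\alpha^2)$ and take $b_0=\rho_0U/\alpha$. Then (9) and (10) hold by (3), and the new $m_W$ satisfies Lemma 6(iv). All three targets $\pi_1$ are now linear. Taking $\sigma_1$ to be the exact curvature of the target, we get $(\sigma_0/\sigma_t)\ell_t=\ell$ in Step 3(c). So no change of the loss is needed, and the rest of the proof is the same. ∎

### Proof of Theorem 4

Let $P=\mathrm{poly}(K)\ge1$ bound the diameter of $\Lambda$, the Lipschitz constant of $\nabla R$, and $1+\sup\|\nabla R\|$. Work on the event that the supremum in Theorem 2 is at most a sufficiently small number $e=e(K,\delta)$. The probability of this event tends to one.

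On this event, $\overline{\mathrm{ACV}}_\lambda\le R_0-\delta$ implies $R(\lambda)\le R_0-3\delta/4$. Also, the gaps of $\bar g_\lambda$ and $\nabla R(\lambda)$ differ by at most $eP$. Part (a) follows from Theorem 3 with margin $\delta/2$. Call its constant $C_0$.

For (b), choose $c_1$ so that $\mu\le1/P$ whenever $K\ge C$. Let $\lambda^+$ be the successor of $\lambda$. The optimality condition for the projection gives
$$\bar g_\lambda^\top(\lambda^+-\lambda)\le-\frac{\|\lambda^+-\lambda\|^2}\mu,\qquad\operatorname{gap}(\lambda,\bar g_\lambda)\le\frac{2P\|\lambda^+-\lambda\|}\mu.$$
Since $\nabla R$ is $P$-Lipschitz,
$$R(\lambda^+)\le R(\lambda)-\frac{\mu}{8P^2}\operatorname{gap}(\lambda,\bar g_\lambda)^2+eP.$$

Suppose that $R(\lambda)\le R_0-\delta/2$. If $R(\lambda)>R^*+2C_0K^{-1/2}$, then Theorem 3 gives $\operatorname{gap}(\lambda,\bar g_\lambda)\ge K^{-11}$. The step then lowers $R$ by at least $\mu K^{-22}/(16P^2)$. Otherwise $R(\lambda^+)\le R^*+3C_0K^{-1/2}$. For $K\ge C$ this is below $R_0-\delta/2$, because $R^*\le R(\lambda^0)\le R_0-3\delta/4$.

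The iterates therefore stay below the level $R_0-\delta/2$. They enter the set $\{R\le R^*+3C_0K^{-1/2}\}$ within $\mathrm{poly}(K)$ steps and never leave it. Theorem 2 transfers the bound to $\mathcal L$.

For random batches, the proof of Theorem 2 shows that $\frac1n\sum_i\sup_\lambda\|g_\lambda^{(i)}\|^2$ is tight. By Chebyshev's inequality, the additional gradient error over a fixed number of steps tends to zero in probability. The same argument then applies. ∎

### Proof of Corollary 5

We use the following result of Barbier et al. [20, Theorems 1 and 2], written in our normalization. Under the stated assumptions, every maximizer of their replica-symmetric variational formula corresponds to a solution of
$$\alpha^2=\gamma E\operatorname{Var}(B\mid B+\tau Z),\qquad\tau^{-2}=I(W+\alpha Z). \tag{20}$$
If the maximizer is unique, the Bayes risk converges to $EW^2+\alpha^2$.

For log-concave $V$, the posterior mean has slope $\operatorname{Var}(V\mid V_t)/t^2\in[0,1]$. It therefore lies in $\mathcal D$, and $t^2m_V(t)=E\operatorname{Var}(V\mid V_t)$. In particular, $1-m_W(\alpha)=\alpha^2I(W+\alpha Z)$.

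So (20) says exactly that $(\alpha,\tau)$ is feasible with $G_B=G_W=0$. The two cases of Step 6 show that no feasible pair has a smaller $\alpha$. The solution of (20) is thus unique, and the Bayes risk converges to $R_{\mathrm{Bayes}}=EW^2+\alpha^2$.

The risks $\mathcal L(\hat\theta)$ are uniformly integrable, so Lemma 1 gives $R_{\mathrm{Bayes}}\le R^*$. Conversely, let $\lambda$ minimize $R$ on $\Lambda$. Its gap is zero. By the ridge example, $R(\lambda)\le R_0-\delta$ for some $\delta$ independent of large $K$. Then (19) gives
$$R^*\le R(\lambda)\le R_{\mathrm{Bayes}}+CK^{-1/2}.$$
Letting $K\to\infty$ completes the proof. ∎
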